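\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Variational Models by Unrolling Is NP-Hard,\\ and Parity Decides How Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brauer, Breustedt, de Wolff and Lorenz computed the best risks of bilevel learning and of unrolled gradient descent for denoising with a quadratic regularizer of rank $k$. They proposed general linear inverse problems as a next step. We show how far their computations can be extended. For bilevel learning, the best risk has a closed form for every invertible forward operator. For unrolling, at every fixed depth $N\geq2$, the best risk is NP-hard to approximate within some constant factor. This holds arbitrarily close to the original denoising model, whether or not stepsizes and momentum parameters are learned. Moreover, the difference between even and odd depth becomes a computational dichotomy. On well-conditioned instances, deciding whether unrolled gradient descent essentially reaches the best linear risk, or misses it by a fixed fraction, takes polynomial time for even $N$ and is NP-hard for odd $N\geq3$.
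\end{abstract}

\section{Introduction}

A standard way to recover a signal $y\in\R^n$ from a noisy measurement $x\approx Ay$ is to solve the variational problem
\begin{equation}\label{eq:lower}
\hat y=\argmin_z\ \tfrac12\norm{Az-x}_2^2+\tfrac12\norm{Rz}_2^2 .
\end{equation}
The $k$ rows of $R\in\R^{k\times n}$ act as filters, and they can be adapted to the data. In \emph{bilevel learning} one chooses them to minimize the risk $\E\frac12\norm{\hat y-y}_2^2$.

\subsection{Algorithm unrolling}

In \emph{unrolling}, the $N$-th iterate of a solver for \eqref{eq:lower} takes the place of $\hat y$ \cite{GL,MLE}. Gradients of the risk are then available by backpropagation, and for this reason unrolling is usually regarded as the computationally easier approach.

\subsubsection{Comparison with bilevel learning}

Brauer, Breustedt, de Wolff and Lorenz \cite{BBWL} compared the two approaches for $A=I$ and two simple data distributions. They described the expressible estimators and computed the best risks. They also found that unrolled gradient descent behaves differently for even and odd $N$, with additional steep minima of the risk in the odd case. Their outlook names general forward operators as an extension that requires new methods. That extension is our subject.

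\subsubsection{Theoretical background}

For bilevel learning with general $A$ and no restriction on $k$, Alberti et al.\ \cite{ADLRS} determined the optimal regularizer. Banert et al.\ \cite{BBLT} studied the effect of a misspecified noise model. Chung and Chung \cite{CC} found the optimal low-rank update of a given linear reconstruction map. Recent theory on unrolling addresses statistical rates \cite{ALZ}, the accuracy of unrolled derivatives \cite{MKO}, and the filters that unrolled graph denoisers can express \cite{Hos}. We know of no published hardness result for the unrolled version of \eqref{eq:lower}.

Hardness is known for training neural networks \cite{BR} and for weighted low-rank approximation \cite{GG}. Those reductions use nonlinear units or freely chosen weights. In our problem the estimator is linear in $x$, the noise is white, and the input consists of $k$ and two matrices that are almost multiples of the identity.

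Two ideas in our proofs come from other areas. Independent sets were related to isotropic subspaces by Bei et al.\ \cite{BCGQS}. Kazhdan's property (T) was applied to matrices under conjugation by Lubotzky and Zelmanov \cite{LZ}.

\subsection{Contribution}

As a benchmark, we first extend the formulas of \cite{BBWL} to bilevel learning with any invertible $A$, and to unrolling with $A=I$ and general data. Both extensions are elementary. Our main results concern unrolling with $A\neq I$.
\begin{itemize}
\item For even $N$, the number of filters needed to reach the best linear risk is the rank of an explicit matrix, provided that this risk is reachable. For odd $N\geq3$, it can encode the vertex cover number of any graph (Theorem~\ref{thm:cover}).
\item This dichotomy is robust. Distinguishing an exponentially small excess risk from one of order $n$ takes polynomial time for even $N$ and is NP-hard for odd $N\geq3$ (Theorem~\ref{thm:parity}).
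\item For every $N\geq2$, the best unrolling risk has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. This remains true if stepsizes and momentum are learned, or if gradient descent is required to converge (Theorem~\ref{thm:main}).
\end{itemize}
The lower bounds hold in every neighborhood, in the spectral norm, of the i.i.d.\ denoising model of \cite{BBWL}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:expr} treats expressivity. Section~\ref{sec:risks} contains the results on best risks, which we discuss in Sections~\ref{sec:disc} and~\ref{sec:concl}. Appendix~\ref{app:core} constructs the hard problem from which we reduce, and Appendix~\ref{app:proofs} gives the reductions.

\subsection{Notation}

The spectral, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. We write $\preceq$ for the semidefinite order, $X\circ Y$ for the entrywise product, and $[X,Y]=XY-YX$. All projections are orthogonal. For a polynomial $p$, the largest modulus of a coefficient is $\norm p$. Its first and second divided differences are $p[a,b]$ and $p[a,b,c]$, extended by continuity to repeated nodes.

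\section{Model}\label{sec:model}

\subsection{The data model}

Let $x=Ay+\xi$, where $A\in\R^{n\times n}$ is invertible and $\Sigma:=\E yy^\top\succ0$. The noise $\xi$ is centered and independent of $y$, and has covariance $I$. Other noise levels reduce to this one by scaling. An \emph{instance} is a triple $(A,\Sigma,k)$ with $k\leq n$. In statements about complexity, its entries are rational. The i.i.d.\ model of \cite{BBWL} with mean zero is $A=I$, $\Sigma=\theta^2I$.

\subsection{Lower-level problem}

Put $G=A^\top A$ and $H=G+R^\top R$. All our estimators have the form $\hat y=UA^\top x$. The exact solution of \eqref{eq:lower} has $U=H^{-1}$. Gradient descent with stepsize $\omega>0$, started at zero and run for $N$ steps, has $U=f_{N,\omega}(H)$, where
\[
f_{N,\omega}(\lambda)=\frac{1-(1-\omega\lambda)^N}{\lambda}=\omega\,h(1-\omega\lambda),\qquad h(s)=\sum_{j=0}^{N-1}s^j .
\]
If every step has its own stepsize and momentum parameters, we still have $U=p(H)$ with $\deg p\leq N-1$. We therefore call any set $\cF$ of real polynomials of degree at most $N-1$ a \emph{scheme of depth $N$}. The two schemes studied in \cite{BBWL} are $\{f_{N,\omega}\}$ (\emph{fixed stepsize}) and $\{f_{N,\omega}\mid\omega>0\}$ (\emph{learned stepsize}).

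\subsection{Upper-level problem}

The risk is $\cE(U)=\E\frac12\norm{UA^\top x-y}_2^2$, and the best risk of a scheme is
\[
\cE_\cF=\inf\{\cE(p(G+R^\top R))\mid p\in\cF,\ R\in\R^{k\times n}\}.
\]

\begin{lemma}\label{lem:risk}
Let $W=G\Sigma G+G$, $U^*=(G+\Sigma^{-1})^{-1}$ and $\cE^*=\frac12\tr U^*$. Then $U^*=G^{-1}-W^{-1}$. For every $U$, with $X=G^{-1}-U$,
\begin{align}
\cE(U)&=\tfrac12\tr G^{-1}-\tr X+\tfrac12\tr(XWX^\top)\label{eq:risk1}\\
&=\cE^*+\tfrac12\tr\big((U-U^*)W(U-U^*)^\top\big).\label{eq:risk2}
\end{align}
\end{lemma}
\begin{proof}
We have $G^{-1}-U^*=G^{-1}\Sigma^{-1}(G+\Sigma^{-1})^{-1}=W^{-1}$. The error is $-XGy+UA^\top\xi$, so $2\cE(U)=\tr(XG\Sigma GX^\top)+\tr(UGU^\top)$. Inserting $U=G^{-1}-X$ gives \eqref{eq:risk1}. Completing the square gives \eqref{eq:risk2}.
\end{proof}

Thus $\cE^*$ is the best linear risk, and we call $\cE_\cF-\cE^*$ the \emph{excess risk}. We will specify instances by $A$ and a matrix $0\prec U^*\prec G^{-1}$. This determines
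\begin{equation}\label{eq:sigma}
\Sigma=\big((U^*)^{-1}-G\big)^{-1}.
\end{equation}

\section{Expressivity}\label{sec:expr}

\subsection{Expressivity of bilevel learning}

\begin{proposition}\label{prop:bilevelset}
The matrices $(G+R^\top R)^{-1}$ with $R\in\R^{k\times n}$ are exactly the matrices $G^{-1}-X$ with $0\preceq X\prec G^{-1}$ and $\rank X\leq k$.
\end{proposition}
\begin{proof}
The condition $H\succeq G$ is equivalent to $0\prec H^{-1}\preceq G^{-1}$. Moreover, $G^{-1}-H^{-1}=G^{-1}(H-G)H^{-1}$ has the same rank as $H-G$.
\end{proof}

\subsection{Expressivity of unrolling}

Let $\cB_{N,k,\omega}=\{f_{N,\omega}(G+R^\top R)\mid R\in\R^{k\times n}\}$. We use the parity effect of \cite{BBWL} in the following form.

\begin{lemma}\label{lem:shape}
Let $N\geq2$ and $f=f_{N,\omega}$.
\begin{enumerate}
\item If $N$ is even, then $\sup_\R f'<0$. In particular, $f$ is a bijection of $\R$.
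\item If $N$ is odd and $0<\omega g<1$, then $f[\lambda,g]<0$ for all $\lambda\in[0,2/\omega]$. Moreover, there is $g^+>2/\omega$ with $f(g^+)=f(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $h'\geq1$ on $[0,\infty)$. For even $N$ and $s<0$,
\[
h'(s)=\frac{1-Ns^{N-1}+(N-1)s^N}{(1-s)^2}>0 .
\]
A positive univariate polynomial has a positive minimum, which proves (1). For odd $N$ we have $h\leq1$ on $[-1,0]$. So $f'<0$ on $[0,1/\omega]$, and $f\leq\omega<f(g)$ on $[1/\omega,2/\omega]$. Together with $f(\lambda)\to\infty$ for $\lambda\to\infty$, this proves (2).
\end{proof}

The second preimage $g^+$ produces the steep minima observed in \cite{BBWL}. It offers a binary choice for each eigenvalue. The next lemma lets the forward operator couple these choices.

\begin{lemma}\label{lem:gadget}
Let $G_0$ and $\Delta\succ0$ be diagonal and let $B$ be symmetric. Suppose $\Delta+tB\succ0$, and set
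\[
G_t=G_0+tB-t^2B(\Delta+tB)^{-1}B .
\]
If $P$ is a diagonal projection with $PBP=0$, then $G_0+\Delta(I-P)-G_t$ is positive semidefinite and has the same rank as $I-P$.
\end{lemma}
\begin{proof}
Put $C=\Delta+tB$. Then $\Delta C^{-1}\Delta=\Delta-tB+t^2BC^{-1}B$, so the matrix in question equals
\[
\Delta C^{-1}\Delta-\Delta P=\Delta C^{-1/2}\big(I-C^{1/2}P\Delta^{-1}C^{1/2}\big)C^{-1/2}\Delta .
\]
Since $PCP=P\Delta$, the symmetric matrix $C^{1/2}P\Delta^{-1}C^{1/2}$ is idempotent. It has the same rank as $P$.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $0<\omega<1$ and $f=f_{N,\omega}$.
\begin{enumerate}
\item $N$ even: $U^*\in\cB_{N,k,\omega}$ if and only if $f^{-1}(U^*)-G$ is positive semidefinite of rank at most $k$.
\item $N\geq3$ odd: for every graph $\Gamma$ on $n$ vertices there are $A$ and $\Sigma$ such that, for all $k$, we have $U^*\in\cB_{N,k,\omega}$ if and only if $\Gamma$ has a vertex cover of size at most $k$.
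\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) holds because $f$ is bijective.

For (2), choose distinct $g_1,\dots,g_n\in(0,1/\omega)$. Let $G_0=\diag(g_i)$ and $\Delta=\diag(g_i^+-g_i)$, and let $B$ be the adjacency matrix of $\Gamma$. Put $A=G_t^{1/2}$ and $U^*=f(G_0)$. For small $t>0$ we have $0\prec U^*\prec G^{-1}$ and $\norm G<2/\omega$.

Given a vertex cover, let $P$ project onto the coordinates outside it. Then $H=G_0+\Delta(I-P)$ satisfies $f(H)=U^*$. By Lemma~\ref{lem:gadget}, $H-G$ is positive semidefinite and its rank is the size of the cover.

Conversely, let $f(H)=U^*$ with $H=G+R^\top R$. Then $H$ commutes with a diagonal matrix with distinct entries, so $H$ is diagonal. By Lemma~\ref{lem:shape}, either $H_{ii}=g_i$ or $H_{ii}>2/\omega>\norm G$. The second case occurs for at most $k$ indices, because $\rank(H-G)\leq k$. If these indices missed an edge, then $H-G$ would have the principal submatrix $\left(\begin{smallmatrix}0&-t\\-t&0\end{smallmatrix}\right)+O(t^2)$. For small $t$ this contradicts $H\succeq G$.
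\end{proof}

This construction needs $n$ distinct eigenvalues, so its tolerance to errors shrinks as $n$ grows. The results of the next section have constant gaps.

\section{Best risks and their complexity}\label{sec:risks}

\subsection{Best bilevel estimators and their risks}

The following formula is closely related to the optimal low-rank updates of \cite{CC}. We include a direct proof.

\begin{theorem}\label{thm:bilevel}
Let $w_1\leq\dots\leq w_n$ be the eigenvalues of $W$, with orthonormal eigenvectors $u_i$. The best bilevel risk is
\[
\tfrac12\tr G^{-1}-\tfrac12\sum_{i=1}^k w_i^{-1}.
\]
It is attained for $R^\top R=\big(G^{-1}-\sum_{i\leq k}w_i^{-1}u_iu_i^\top\big)^{-1}-G$.
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:bilevelset}, write $X=\sum_{i\leq k}\alpha_iv_iv_i^\top$ with orthonormal $v_i$. We minimize over $\alpha_i$ and then apply the Cauchy--Schwarz inequality and Ky Fan's maximum principle:
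\[
\tr(XWX)-2\tr X\geq-\sum_{i\leq k}\frac1{v_i^\top Wv_i}\geq-\sum_{i\leq k}v_i^\top W^{-1}v_i\geq-\sum_{i\leq k}w_i^{-1}.
\]
Equality holds for $X=\sum_{i\leq k}w_i^{-1}u_iu_i^\top$, which is admissible since $X\preceq W^{-1}\prec G^{-1}$. Now use \eqref{eq:risk1}.
\end{proof}

\subsection{Best unrolling risks for denoising}

\begin{proposition}\label{prop:denoise}
Let $A=I$, let $s_1,\dots,s_n$ be the eigenvalues of $\Sigma$, and put $r_i(u)=\frac12(s_i(1-u)^2+u^2)$. For every polynomial $p$,
\[
\cE_{\{p\}}=\sum_{i=1}^nr_i(p(1))-\max_{\abs{\mathcal I}=k}\sum_{i\in\mathcal I}\Big(r_i(p(1))-\min_{\lambda\geq1}r_i(p(\lambda))\Big).
\]
\end{proposition}
\begin{proof}
The admissible $U$ are all symmetric matrices with $n-k$ eigenvalues equal to $p(1)$ and $k$ eigenvalues in $p([1,\infty))$. We have $2\cE(U)=\tr((U-I)^2\Sigma)+\tr U^2$. By the trace rearrangement inequality, the minimum for a given spectrum is attained by a matrix that is diagonal in an eigenbasis of $\Sigma$. The remaining minimization separates.
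\end{proof}

\subsection{Best unrolling risks beyond denoising}

For even $N$, Theorem~\ref{thm:cover} has a quantitative version. Let $d(\omega)$ be the Frobenius distance from $f_{N,\omega}^{-1}(U^*)-G$ to the positive semidefinite matrices of rank at most $k$. A nearest such matrix $\hat Q$ is obtained by keeping the $k$ largest eigenvalues and replacing negative ones by zero.

\begin{proposition}\label{prop:even}
Let $N$ be even and $\cF=\{f_{N,\omega}\}$. Then
\[
C^{-1}d(\omega)^2\leq\cE_\cF-\cE^*\leq\cE(f_{N,\omega}(G+\hat Q))-\cE^*\leq C\,d(\omega)^2 .
\]
Here $C$ depends only on $N$ and on an upper bound for $\omega$, $\omega^{-1}$, $\norm A$, $\norm{A^{-1}}$ and $\norm\Sigma$.
\end{proposition}
\begin{proof}
Write $f=f_{N,\omega}$ and $H^*=f^{-1}(U^*)$. If $(\lambda_i,v_i)$ and $(\lambda_j^*,v_j^*)$ are orthonormal eigenpairs of $H$ and $H^*$, then
\[
\norm{f(H)-U^*}_F^2=\sum_{i,j}(f(\lambda_i)-f(\lambda_j^*))^2(v_i^\top v_j^*)^2 .
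\]
This is at least $(\inf_\R\abs{f'})^2\norm{H-H^*}_F^2$. For $H=G+\hat Q$, both spectra lie in a bounded interval, on which $f$ is Lipschitz. The claim follows from Lemma~\ref{lem:shape} and \eqref{eq:risk2}, since $W$ and $W^{-1}$ are bounded.
\end{proof}

For the main theorems, fix $N\geq2$ and a rational $\omega_0\in(0,1)$, and put
\[
\theta^2=(1-\omega_0)^{-N}-1 .
\]
Then $\omega_0$ is an optimal stepsize for the model $A=I$, $\Sigma=\theta^2I$. Fix any $0<\delta\leq\frac12\min\{1,\theta^2\}$. We call an instance \emph{$\delta$-close} if
\[
\norm{A-I}\leq\delta\qquad\text{and}\qquad\norm{\Sigma-\theta^2I}\leq\delta .
\]
The \emph{$\eps$-gap problem} for $\cF$ is the following promise problem. Given a $\delta$-close instance of sufficiently large dimension $n$, decide whether
\[
\cE_\cF-\cE^*\leq2^{-n}\qquad\text{or}\qquad\cE_\cF-\cE^*\geq\eps n .
\]
On these instances $\cE^*$ is of order $n$, so the second case is a constant relative loss.

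\begin{theorem}\label{thm:parity}
\mbox{}
\begin{enumerate}
\item $N$ even: for gradient descent with fixed stepsize $\omega_0$ or with learned stepsize, the $\eps$-gap problem is solvable in polynomial time for every $\eps>0$.
\item $N\geq3$ odd: there is $\eps=\eps(N,\omega_0,\delta)>0$ such that the $\eps$-gap problem is NP-hard for every scheme of depth $N$ that contains $f_{N,\omega_0}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. In particular, unless $\mathrm P=\mathrm{NP}$, Proposition~\ref{prop:even} has no efficiently computable analogue for odd $N$, even if $C$ may grow polynomially in $n$. For even $N$, the next theorem shows that the approximation factor cannot be brought arbitrarily close to one.

\begin{theorem}\label{thm:main}
For every $N\geq2$ there is $\eps=\eps(N,\omega_0,\delta)>0$ such that the following quantities are NP-hard to approximate within the factor $1+\eps$ on $\delta$-close instances:
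\begin{enumerate}
\item the best risk $\cE_\cF$ of any scheme of depth $N$ that contains $f_{N,\omega_0}$;
\item the best risk of $N$ gradient steps, with fixed stepsize $\omega=\omega_0$ or learned stepsize $\omega$, under the convergence condition $\omega\norm{G+R^\top R}<2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. The assumption $N\geq2$ is necessary, since the first iterate does not depend on $R$.

\section{Discussion}\label{sec:disc}

The exact solver turns a rank-$k$ change of $G$ into a rank-$k$ change of $G^{-1}$. By \eqref{eq:risk1}, the ideal change $W^{-1}$ commutes with the weight $W$, so a single eigendecomposition solves the bilevel problem. For unrolling with $A=I$, orthogonal invariance plays the same role. Our lower bounds show that no efficient substitute exists once $A$ may deviate from $I$ by any fixed amount, unless $\mathrm P=\mathrm{NP}$. The admissible values of $\theta$ are dense in $(0,\infty)$. With a learned stepsize, the bounds therefore hold near the centered i.i.d.\ model at every signal-to-noise ratio.

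The two theorems have different causes. Theorem~\ref{thm:parity} exploits the steep minima, which lie where gradient descent diverges. The reduction for even depth and for convergent iterations in Theorem~\ref{thm:main} uses a diagonal $A$, and its good regularizers are small and satisfy $\omega\norm H<1$. Excluding the steep minima thus does not make the problem tractable.

These are worst-case statements about global minimization, and they do not concern the cost of a single training step. The constants $\eps$ are very small, and the hard instances have $k$ proportional to $n$. The positive results for even $N$ assume a common stepsize for all iterations and bounded condition numbers.

\section{Conclusion and outlook}\label{sec:concl}

The explicit analysis of \cite{BBWL} extends to all invertible forward operators for bilevel learning. For unrolling, the extension is NP-hard at every nontrivial depth. The parity of the depth determines whether the excess risk of gradient descent can at least be approximated. It remains open how large the inapproximability factor of the total risk becomes for ill-conditioned $A$, and what happens for a single filter when $N$ is part of the input.

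\appendix

\section{A hard problem for block matrices}\label{app:core}

In both appendices $m=12\ell$, and $\R^m$ is split into twelve coordinate blocks of size $\ell$. For matrices of any size we use the normalized quantities
\[
\scp XY=\tfrac1m\tr(X^\top Y),\qquad\abs X=\norm X_F/\sqrt m .
\]
We rely on two published results.

\smallskip\noindent\textbf{Gap coloring} (\cite{FHKS}, building on \cite{Pet}). There is $\eps_1>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\eps_1$ of the edges monochromatic.

\smallskip\noindent\textbf{Property (T)} (Kazhdan; see \cite[Chapter 1]{BHV}). Let $s_1,s_2$ generate $SL_3(\mathbb Z)$. There is a constant $C_T$ such that, in every orthogonal representation $\rho$ of this group, every vector $v$ is within distance $C_T\max_i\norm{\rho(s_i)v-v}_2$ of the invariant vectors.

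\smallskip
For $s_1$ we take the elementary matrix $I+e_1e_2^\top$, and for $s_2$ a cyclic permutation matrix. Conjugation and commutators yield all elementary matrices, so these two elements generate the group.

\begin{lemma}\label{lem:core}
There is $\eps_0>0$ such that the following problem is NP-hard, also if $m$ must exceed any fixed bound. Given a symmetric $B\in\{0,\pm1\}^{m\times m}$ with zero diagonal blocks and $\norm B\leq23$, distinguish between these cases:
\begin{itemize}
\item[\textup{(Y)}] There is a diagonal projection $P_0$ of rank $m/3$ with $P_0BP_0=0$.
\item[\textup{(N)}] Every block diagonal $X$ with $0\preceq X\preceq I$ and $\tr X\geq m/3$ satisfies $\abs{XBX}\geq\eps_0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Construction.} Take a $5$-regular graph on $\{0,\dots,\nu-1\}$ with adjacency matrix $A_\Gamma$. By passing to disjoint copies, we may assume that $\nu$ is large. Choose a prime $q\in[\nu,2\nu]$, and put $L=q^2+q+1$ and $\ell=\nu L$. Let $\pi$ be the permutation representation of $SL_3(\mathbb Z)$ on the $L$ points of the projective plane over $\mathbb F_q$, numbered $0,\dots,L-1$. On $\R^\nu\otimes\R^L$ define
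\[
O_{12}=I\otimes\pi(s_1),\qquad O_{13}=I\otimes\pi(s_2),\qquad O_{23}=\diag\big((-1)^{v\cdot l}\big)_{v,l},
\]
where $v\cdot l$ is the inner product of the binary expansions. Complete this family by $O_{jj}=O_{0j}=I$ and $O_{j'j}=O_{jj'}^\top$ for $j,j'\in\{0,1,2,3\}$. Index the twelve blocks by $(j,a)$ with $a\in\{1,2,3\}$, and set
\[
B_{(j,a),(j',a')}=\begin{cases}O_{jj'},&a\neq a',\\ A_\Gamma\otimes I,&a=a',\ j\neq j',\\0,&a=a',\ j=j'.\end{cases}
\]
The norms in each block row sum to $8+3\cdot5$, so $\norm B\leq23$.

\emph{Colorable graphs.} Given a proper coloring, let the block $(j,a)$ of $P_0$ project onto the coordinates $(v,l)$ for which $v$ has color $a$. These projections commute with all $O_{jj'}$, and (Y) follows.

\emph{Graphs far from colorable.} Suppose that no $\eps_0$ works for all large graphs of the second kind. Then there is a sequence of such graphs with $\nu\to\infty$, and of admissible $X=\bigoplus X_{j,a}$ with $\abs{XBX}\to0$. We write $Y\approx Y'$ if $\abs{Y-Y'}\to0$ along this sequence.

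Let $Z_j=\sum_aX_{j,a}$. Since $X_{j,a}X_{j,a'}\approx0$ for $a\neq a'$ and $X_{j,a}^2\preceq X_{j,a}$,
\[
\sum_j\norm{I-Z_j}_F^2\leq4\ell-\tr X+o(m)\leq o(m).
\]
Hence $Z_j\approx I$. Using $X_{j,a}O_{jj'}X_{j',a'}\approx0$ for $a\neq a'$, we get
\[
X_{j,a}O_{jj'}\approx X_{j,a}O_{jj'}Z_{j'}\approx X_{j,a}O_{jj'}X_{j',a}\approx Z_jO_{jj'}X_{j',a}\approx O_{jj'}X_{j',a}.
\]
Taking $j=0$ gives $X_{j',a}\approx X_{0,a}$ for all $j'$. It follows that $[X_{0,a},O_{jj'}]\approx0$ for all $j,j'$.

Now let $SL_3(\mathbb Z)$ act on $\ell\times\ell$ matrices by conjugation with $I\otimes\pi$. By property (T), $X_{0,a}\approx\bar X_a$, where $\bar X_a$ is the average of its finitely many conjugates. The action on the projective plane is doubly transitive. With $J=\frac1L\mathbf1\mathbf1^\top$ we therefore have
\[
\bar X_a=Y_a\otimes(I-J)+Y_a'\otimes J,\qquad0\preceq Y_a,Y_a'\preceq I .
\]
Since $J$ has rank one and $L\to\infty$, this gives $X_{0,a}\approx Y_a\otimes I$.

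Let $L'$ be the largest power of two not exceeding $L$, so that $L'>L/2\geq\nu$. For $v\neq v'$, the signs $(-1)^{v\cdot l}$ and $(-1)^{v'\cdot l}$ differ for half of all $l<L'$, hence for at least $L/4$ values of $l$. If $y_a\in[0,1]^\nu$ is the diagonal of $Y_a$, then
\[
\abs{(Y_a-\diag y_a)\otimes I}\leq\abs{[Y_a\otimes I,O_{23}]}\to0 .
\]
Thus $X_{j,a}\approx\diag(y_a)\otimes I$. The relations $Z_0\approx I$ and $X_{0,a}(A_\Gamma\otimes I)X_{1,a}\approx0$ become
\[
\sum_v\Big(1-\sum_ay_a(v)\Big)^2=o(\nu),\qquad\sum_a\sum_{\text{edges }vv'}y_a(v)^2y_a(v')^2=o(\nu).
\]
Give each vertex $v$ a color $a$ that maximizes $y_a(v)$. By the first relation, this maximum is at least $1/4$ for all but $o(\nu)$ vertices. By the second relation and the degree bound, only $o(\nu)$ edges are monochromatic. This is a contradiction.
\end{proof}

For Theorem~\ref{thm:main} we express this problem through a quadratic function of projections. Let $D$ be the diagonal matrix that equals $c$ on the $c$-th block. For $t>0$ put
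\[
S=[D,B],\qquad M=-t[D,S]+t^2S^\top S,\qquad\Phi(P)=\abs{[D,P]}^2+2\scp MP .
\]
The matrix $S$ is antisymmetric and $M$ is symmetric.

\begin{lemma}\label{lem:phi}
There is a rational $t>0$, independent of $B$ and $m$, with the following property. The minimum of $\Phi$ over projections of rank $m/3$ is at most $t^3$ in case \textup{(Y)}, and at least $4t^3$ in case \textup{(N)}.
\end{lemma}
\begin{proof}
We have $\abs{[D,P]}^2=2\abs{(I-P)DP}^2$. By antisymmetry $\tr(PDPS)=0$, and hence $2\scp{(I-P)DP}{SP}=\scp P{[D,S]}$. Therefore
\begin{equation}\label{eq:phi}
\tfrac12\Phi(P)=\abs{(I-P)DP-tSP}^2=\abs{(I-P)(D-tS)P}^2+t^2\abs{PSP}^2 .
\end{equation}
All implied constants in this proof are absolute.

In case (Y), let $Z=(I+tB)P_0$. Since $Z^\top Z=P_0+t^2P_0B^2P_0$, the matrix $Z$ has rank $m/3$ and its pseudoinverse satisfies $\norm{Z^\dagger}\leq1$. Take $P=ZZ^\dagger$. Direct multiplication gives
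\[
(D-tS)Z=ZD-t^2SBP_0 ,
\]
so $\norm{(I-P)(D-tS)P}=O(t^2)$. Also $P_0SP_0=0$, so $\norm{Z^\top SZ}=O(t)$ and $\norm{PSP}=O(t)$. Thus $\Phi(P)=O(t^4)$.

In case (N), suppose that $\Phi(P)<4t^3$. By \eqref{eq:phi}, $\abs{PSP}=O(\sqrt t)$ and $\abs{[D,P]}=O(t)$. Every matrix $Y$ with zero diagonal blocks satisfies $\abs Y\leq\abs{[D,Y]}$. For the block diagonal part $X$ of $P$, we obtain $\abs{P-X}=O(t)$ and
\[
\abs{XBX}\leq\abs{[D,XBX]}=\abs{XSX}=O(\sqrt t).
\]
Since $0\preceq X\preceq I$ and $\tr X=m/3$, this contradicts (N) for small $t$.
\end{proof}

\section{Further proofs}\label{app:proofs}

Both reductions start from the matrix $B$ of Lemma~\ref{lem:core} and share the following setup. Write $f=f_{N,\omega_0}$. To the twelve blocks of $\R^m$ we append $N$ blocks of size $\Lambda m$ each, where $\Lambda\geq2$ is an integer constant. We set
\[
n=(1+N\Lambda)m,\qquad k=2m/3 .
\]
Let $\Pi_c$ project onto the $c$-th block, and let $\Pi=\Pi_1+\dots+\Pi_{12}$. Matrices of size $m$ are extended by zeros where needed. For a small rational $\beta>0$, put
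\[
g_c=(1+\beta c)^2<1/\omega_0,\qquad G_0=\sum_{c=1}^{12+N}g_c\Pi_c,\qquad U_0=f(G_0).
\]
In both reductions, $G-G_0$ and $U^*-U_0$ are small in spectral norm and vanish outside the leading $m\times m$ submatrix. As $A\to I$ and $U^*\to f(1)I$, formula \eqref{eq:sigma} gives $\Sigma\to\theta^2I$. For small parameters the instances are therefore $\delta$-close, $\norm W$ is bounded, and $W\succeq G\succeq\frac12I$.

The appended blocks force any good polynomial to be close to $f$.

\begin{lemma}\label{lem:pin}
There are a constant $C$ and an interval $\cJ$, depending only on $N$, $\omega_0$ and $\beta$, such that the following holds whenever $\deg p\leq N-1$. Here $\cJ=[0,\infty)$ for even $N$, and $\cJ=[0,\bar\lambda]$ with $\bar\lambda>2/\omega_0$ for odd $N$.
\begin{enumerate}
\item For every $R\in\R^{k\times n}$, we have $\norm{p-f}\leq C\abs{p(H)-U^*}/\sqrt{\Lambda-1}$.
\item If $\norm{p-f}\leq1/C$, then for all $c,c'$ the functions
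\[
\frac1{p[\lambda,g_c]}\qquad\text{and}\qquad\chi_{cc'}(\lambda):=\frac{p[\lambda,g_c,g_{c'}]}{p[\lambda,g_c]\,p[\lambda,g_{c'}]}
\]
are bounded in modulus by $C$ on $\cJ$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c>12$, the kernel of $R$ meets the $c$-th block in a subspace of dimension at least $(\Lambda-1)m$. On this subspace, $p(H)-U^*$ acts as multiplication by $p(g_c)-f(g_c)$. Hence
\[
(\Lambda-1)(p(g_c)-f(g_c))^2\leq\abs{p(H)-U^*}^2 .
\]
Interpolation at these $N$ nodes proves (1).

The polynomials $f[\cdot,g_c]$ have degree exactly $N-2$. By Lemma~\ref{lem:shape} they have no zero in $\cJ$, provided that $\bar\lambda$ is close enough to $2/\omega_0$. So $\abs{f[\lambda,g_c]}$ is at least a positive multiple of $(1+\lambda)^{N-2}$ on $\cJ$. Such a bound persists for $p$ near $f$. The numerator of $\chi_{cc'}$ is $O((1+\lambda)^{N-2})$, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
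\textbf{$N$ even.} The number $d(\omega)$ can be computed to accuracy $1$ in polynomial time, by approximate eigendecompositions and scalar root finding. For a fixed stepsize, Proposition~\ref{prop:even} then decides the problem.

Now let the stepsize be learned. On $\delta$-close instances, $G\succeq\frac14I$ and $U^*\succeq uI$ for a constant $u>0$. If $(\omega,R)$ has excess risk at most $2^{1-n}$ and $n$ is large, then
\[
u/2\leq\lambda_{\max}(f_{N,\omega}(H))\leq f_{N,\omega}(1/4)=4\big(1-(1-\omega/4)^N\big).
\]
This confines $\omega$ to a fixed compact interval $\Omega\subset(0,\infty)$. The map $(\omega,s)\mapsto f_{N,\omega}^{-1}(s)$ is smooth, so $d$ is $O(\sqrt n)$-Lipschitz on $\Omega$. Evaluate $d$ on a grid of mesh $1/n$ in $\Omega$. By Proposition~\ref{prop:even}, the smallest value is $O(1)$ in the first case of the gap problem. In the second case it is at least a constant multiple of $\sqrt{\eps n}$.

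\medskip\noindent\textbf{$N$ odd.} Fix a small $\beta$ and $\Lambda=2$. We then choose a small rational $t>0$. Implied constants depend only on $N$, $\omega_0$ and $\beta$.

Let $\Delta=\sum_{c\leq12}(g_c^+-g_c)\Pi_c$. Let $G_t$ be given by Lemma~\ref{lem:gadget} on $\R^m$, and let it equal $G_0$ on the appended blocks. Choose a symmetric rational approximation $A$ of $G_t^{1/2}$ that is exact outside the leading submatrix and satisfies $\norm{A^2-G_t}\leq2^{-n}$. It can be computed in polynomial time from the binomial series, because $\norm{G_t-I}\leq\frac12$ and the $g_c^+$ are fixed algebraic numbers. Put $U^*=U_0$. We assume that $n$ is large, so that $2^{-n}\leq t^2$.

\emph{Case} (Y). The matrix $\hat H=G_0+\Delta(I_m-P_0)$ satisfies $f(\hat H)=U^*$. By Lemma~\ref{lem:gadget}, $\hat H-G_t=R^\top R$ for some $R\in\R^{k\times n}$. For this $R$ we have $\norm{H-\hat H}\leq2^{-n}$. By \eqref{eq:risk2}, the excess risk is $O(n4^{-n})$, which is at most $2^{-n}$ for large $n$.

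\emph{Case} (N). Suppose that $\abs{p(H)-U^*}\leq t^2$ for some $R$ and some $p$ of degree at most $N-1$. Lemma~\ref{lem:pin}(1) gives $\norm{p-f}=O(t^2)$. Since $n=O(m)$, it follows that $\abs{p(H)-p(G_0)}=O(t^2)$.

Let $X$ be the spectral projection of $H$ for $\cJ$. At most $k$ eigenvalues of $H$ exceed $\norm G$, and $\norm G<\bar\lambda$. Hence
\begin{equation}\label{eq:trace}
\tr(\Pi X\Pi)\geq m-k=m/3 .
\end{equation}
By Lemma~\ref{lem:pin}(2),
\[
\abs{X(H-g_cI)\Pi_c}\leq C\abs{(p(H)-p(g_c)I)\Pi_c}\qquad\text{for all }c .
\]
So $\abs{X(H-G_0)}=O(t^2)$. Since $X$ commutes with $H$, also $\abs{[G_0,X]}=O(t^2)$. The $g_c$ are distinct constants, so the block diagonal part $\bar X$ of $X$ satisfies $\abs{X-\bar X}=O(t^2)$.

Consider $Y=XBX$. In spectral norm we have $H-G_0=tB+R^\top R+O(t^2)$. Multiplying by $X$ on both sides gives
\[
Y=-t^{-1}XR^\top RX+Z,\qquad\abs Z=O(t).
\]
The first term is negative semidefinite. Hence the positive part of $Y$ satisfies $\tr Y_+\leq\norm Z_*=O(mt)$. Since $B$ has zero diagonal blocks, $\tr Y=\tr((X-\bar X)B)=O(mt^2)$. Therefore
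\[
\norm Y_F^2\leq\norm Y\norm Y_*\leq23\,(2\tr Y_+-\tr Y)=O(mt).
\]
We conclude that $\abs{\bar XB\bar X}=O(\sqrt t)$. By \eqref{eq:trace}, the leading submatrix of $\bar X$ then violates (N) if $t$ is small.

Thus $\abs{p(H)-U^*}>t^2$ for all $p$ and $R$. By \eqref{eq:risk2}, the excess risk is at least $mt^4/4$. This proves the claim with $\eps=t^4/(4+8N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For odd $N$, part (1) follows from Theorem~\ref{thm:parity}(2), since $\cE^*=O(n)$. The following reduction covers all other cases.

Take $t$, $M$ and $\Phi$ from Lemma~\ref{lem:phi}. We choose first $\beta$, then a rational $\eta>0$, both small, and finally $\Lambda=1+\lceil\eta^{-2}\rceil$. Constants in $O(\beta^j)$ depend only on $N$ and $\omega_0$. Constants in $O(\eta^j)$ may also depend on $\beta$. None of them depends on $B$, $m$ or $\Lambda$.

\smallskip\emph{Step 1: The weights.} Let $w(g)=(1/g-f(g))^{-1}=g(1-\omega_0g)^{-N}$. For $c\leq12$, choose rational $\tau_c>0$ with
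\[
\tau_c^4\,w(g_c)f'(g_c)^2=1+O(\beta^3),
\]
and put $T=\sum_{c\leq12}\tau_c\Pi_c$, regarded as a matrix on $\R^m$. Define the $m\times m$ matrices $F$ and $K$ by
\[
F_{ij}=\tau_c\tau_{c'}f[g_c,g_{c'}],\qquad K_{ij}=\tfrac12\big(w(g_c)+w(g_{c'})\big)F_{ij}^2 ,
\]
where $i$ lies in block $c$ and $j$ in block $c'$. All these entries are nonzero.

For $g,\tilde g=1+O(\beta)$, Taylor expansion about the midpoint gives
\begin{align*}
\frac{w(g)+w(\tilde g)}{2\sqrt{w(g)w(\tilde g)}}&=1+\frac18\Big(\frac{w'}w\Big)^2(g-\tilde g)^2+O(\beta^3),\\
\frac{f[g,\tilde g]^2}{f'(g)f'(\tilde g)}&=1+\Big(\frac14\Big(\frac{f''}{f'}\Big)^2-\frac{f'''}{6f'}\Big)(g-\tilde g)^2+O(\beta^3),
\end{align*}
where the two coefficients are evaluated at $1$. Let $\gamma\in\mathbb Q$ be their sum.

We claim that $\gamma>0$. Put $s=1-\omega_0$, $a=N\omega_0/s$ and $b=\omega_0h''(s)/h'(s)$. Then $w'/w=1+a$ and $f''/f'=-b$. Since $h$ has nonnegative coefficients, $sh'''(s)\leq Nh''(s)$, and so $f'''/f'\leq ab$. Hence
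\[
\gamma\geq a^2/8+b^2/4-ab/6>0 .
\]
With $\kappa=4\gamma\beta^2$ we obtain $K_{ij}=1+\kappa(c-c')^2+O(\beta^3)$. Let $K^-$ be the entrywise reciprocal of $K$. Every projection $P$ of rank $m/3$ then satisfies
\begin{equation}\label{eq:K}
\begin{aligned}
\scp{K\circ P}P&=\tfrac13+\kappa\abs{[D,P]}^2+O(\beta^3),\\
\scp{K^-\circ P}P&=\tfrac13-\kappa\abs{[D,P]}^2+O(\beta^3).
\end{aligned}
\end{equation}

\emph{Step 2: The instance.} Set
\[
A=G_0^{1/2},\qquad U^*=U_0+\eta\,F\circ(I_m+\kappa M).
\]
This instance is rational and computable in polynomial time. The matrix $F$ is constant on each of its $144$ blocks, so $\norm{U^*-U_0}=O(\eta)$. Lemma~\ref{lem:risk} then gives $\norm{W-w(G_0)}=O(\eta)$.

For symmetric $U$, define the number $e(U)$ and the $m\times m$ matrix $E$ by
\[
e(U)=\frac{2(\cE(U)-\cE^*)}{m\eta^2},\qquad\Pi(U^*-U)\Pi=\eta\,F\circ E .
\]
If $\abs{U-U^*}=O(\eta)$, we may replace $W$ by $w(G_0)$ in \eqref{eq:risk2} and drop the entries outside the leading submatrix. This yields
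\begin{equation}\label{eq:e}
e(U)\geq\scp{K\circ E}E-O(\eta).
\end{equation}
Equality holds up to $O(\eta)$ if the dropped entries vanish.

For $U=p(H)$ put $V=p(H)-p(G_0)$. Newton's interpolation formula reads
\[
p(\lambda)-p(g_{c'})=p[g_c,g_{c'}](\lambda-g_{c'})+(\lambda-g_c)\,p[\lambda,g_c,g_{c'}]\,(\lambda-g_{c'}).
\]
We insert $H=G_0+Q$, where $Q=R^\top R$, and obtain
\begin{equation}\label{eq:newton}
\Pi_cV\Pi_{c'}=p[g_c,g_{c'}]\,\Pi_cQ\Pi_{c'}+\Pi_cQ\,p[H,g_c,g_{c'}]\,Q\Pi_{c'} .
\end{equation}

\emph{Step 3: Case} (Y). Take $P$ of rank $m/3$ with $\Phi(P)\leq t^3$. Choose $p=f$ and $Q=\eta T(I_m-P)T$, which is positive semidefinite of rank $k$. For small $\eta$ we have $\omega_0\norm H<1$. By \eqref{eq:newton}, $V=\eta F\circ(I_m-P)+O(\eta^2)$ in spectral norm, and $V$ vanishes outside the leading submatrix. Hence $E=P+\kappa M+O(\eta)$. By \eqref{eq:K} and the equality case of \eqref{eq:e},
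\[
e(U)=\tfrac13+\kappa\Phi(P)+O(\beta^3)+O(\eta)\leq\tfrac13+2\kappa t^3 .
\]
The last inequality holds for small $\beta$ and $\eta$, because $\kappa$ is a positive multiple of $\beta^2$.

\smallskip\emph{Step 4: Case} (N). Let $U=p(H)$ be admissible, and assume $e(U)\leq1$. Then $\abs{U-U^*}\leq2\eta$, and Lemma~\ref{lem:pin}(1) gives $\norm{p-f}=O(\eta^2)$.

The spectrum of $H$ lies in $\cJ$. For even $N$ this is automatic. For odd $N$ we are in part (2) of the theorem, so $p=f_{N,\omega}$ and $N(\omega-\omega_0)=p(0)-f(0)=O(\eta^2)$. Thus $\norm H<2/\omega\leq\bar\lambda$ for small $\eta$.

From $V=(U-U^*)+(U^*-U_0)+(f-p)(G_0)$ we obtain
\[
\abs{V\Pi}=O(\eta),\qquad\norm{\Pi V\Pi-\eta F\circ(I_m+\kappa M-E)}=O(\eta^2).
\]
The matrix $Q$ need not be small in spectral norm, so we estimate the remainder in \eqref{eq:newton} in the nuclear norm. Since $V\Pi_c=p[H,g_c]\,Q\Pi_c$, this remainder equals $\Pi_cV\chi_{cc'}(H)V\Pi_{c'}$. For $c,c'\leq12$, Lemma~\ref{lem:pin}(2) bounds its nuclear norm by $C\norm{V\Pi}_F^2=O(m\eta^2)$.

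Divide \eqref{eq:newton} by $\tau_c\tau_{c'}p[g_c,g_{c'}]$. This number equals the corresponding entry of $F$ up to a factor $1+O(\eta^2)$. We find
\[
T^{-1}\Pi Q\Pi\,T^{-1}=\eta(I_m+\kappa M-E)+Z,\qquad\norm Z_*=O(m\eta^2).
\]
The left side is an $m\times m$ matrix of rank at most $2m/3$. Let $P$ project onto a subspace of its kernel of dimension $m/3$. Taking the inner product with $P$ gives
\[
\scp EP=\tfrac13+\kappa\scp MP+O(\eta).
\]
Entrywise we have $K_{ij}E_{ij}^2\geq2E_{ij}P_{ij}-P_{ij}^2/K_{ij}$. Together with \eqref{eq:e}, \eqref{eq:K} and $\Phi(P)\geq4t^3$, this implies
\begin{align*}
e(U)&\geq2\scp EP-\scp{K^-\circ P}P-O(\eta)\\
&\geq\tfrac13+\kappa\Phi(P)-O(\beta^3)-O(\eta)\ \geq\ \tfrac13+3\kappa t^3 .
\end{align*}
For small $\beta$ the right side is below one, so the bound also holds when $e(U)>1$.

\smallskip\emph{Step 5: The gap.} The best risk is at most $\cE^*+\frac12m\eta^2(\frac13+2\kappa t^3)$ in case (Y). In case (N) it exceeds this number by at least $\frac12m\eta^2\kappa t^3$. The threshold is computable in polynomial time. It is at most a constant times $m$, because $\Lambda$ is a constant. The two cases are therefore separated by a constant factor greater than one.
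\end{proof}

\end{document}
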